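# The number of median hyperplanes in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ points $x_m$ with positive weights $w_m$ affinely span a normed space of dimension $n\ge 2$. A median hyperplane is a hyperplane $H$ for which

$$f(H)=\sum_{m=1}^M w_m\,d(x_m,H)$$

is smallest. For a smooth norm there are at most $\binom Mn$ of them, and we ask how many can really occur.

For a typical norm, in the sense of Baire category, we prove that the maximum is exactly $(n+1)(M-1)$ for all $M\ge 10n$. Special norms behave very differently. In Euclidean space there can be $\Omega(M^{n-1})$ median hyperplanes even with equal weights, and for certain $C^\infty$ norms arbitrarily close to the Euclidean one the maximum has order $M^n$. For $n\ge3$ the bound $\binom Mn$ itself is attained, by a smooth norm depending on $M$.

## 1 Introduction

Martini and Schöbel [MS] proved that in every normed space some median hyperplane is spanned by demand points. Their closing example, with rectangular distances, has infinitely many median lines. For smooth norms this cannot happen, since then every median hyperplane is spanned [MS99]. So one may ask: *for a given smooth norm, how many median hyperplanes can $M$ points have?* We have not found this question in the literature, but it touches three areas.

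1. In *robust statistics* and *location theory* it measures how far a best orthogonal $L_1$ fit can be from being unique. The classical algorithms inspect $O(M^n)$ spanned hyperplanes (see [KM93]), and we ask how many of these candidates can tie.

2. In *discrete geometry* median hyperplanes are one motivation for counting halving hyperplanes, see [AW98]. Without weights there can be $M^{n-1}e^{\Omega(\sqrt{\log M})}$ of these [Tót01]; for planar upper bounds see [Dey98] and [Ope26]. Whether weights permit the order $M^n$ is asked in [MS]. A positive answer is implicit in the zonotopes with large sections of [BEG+95] and [RWZ09]. However, halving is a condition given by inequalities, whereas each tie is an equation involving the norm. With only $(n+1)M$ parameters at hand, superlinearly many ties need a special reason.

3. In *convexity*, counting problems often become tractable for typical norms, as happened for unit distances in [Mat11] and [ABS25]. We adapt the method of these papers for our upper bound. Our exact result is in the spirit of Gruber's theorem [Gru88] that a typical convex body touches its minimal ellipsoid in as many points as an ellipsoid has parameters.

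Throughout, $n\ge2$. An *instance* consists of demand points $x_1,\dots,x_M$ which affinely span $R^n$, together with weights $w_m>0$. It is in *general position* if no $n+1$ of its points lie on a hyperplane.

**Definition 1** *For a norm $\gamma$ on $R^n$, let $\mu_\gamma(M)$ be the largest number of median hyperplanes of an instance with at most $M$ points.*

**Definition 2** *A hyperplane is spanned if it contains $n$ affinely independent demand points. It is halving if each of its open sides carries less than half of the total weight.*

We write $|\cdot|$ for the Euclidean norm and $\gamma^\circ$ for the norm dual to $\gamma$. A norm is *smooth* if its unit ball has only one supporting hyperplane at each boundary point or, equivalently, if $\gamma^\circ$ is strictly convex. A hyperplane $H$ is the zero set of an affine function $h(x)=\langle u,x\rangle-b$, and $d(x,H)=|h(x)|/\gamma^\circ(u)$. Hence

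$$f(H)=\frac{F(h)}{\gamma^\circ(u)},\qquad\text{where } F(h):=\sum_m w_m|h(x_m)|.$$

We include a short proof of the two incidence results quoted above.

**Lemma 1** ([MS], [MS99]) *For every norm some spanned hyperplane is a median hyperplane. For a smooth norm all median hyperplanes are spanned, and no two of them are parallel.*

*Proof:* The equations $h(x_m)=0$ cut the $(n+1)$-dimensional space of affine functions into pointed cones, and $F$ is linear on each. Their extreme rays describe the spanned hyperplanes. Let $\lambda$ be the least value of $f$ at a spanned hyperplane. Write $h=\sum h_j$, where the $h_j$ generate the extreme rays of the smallest cone containing $h$. Then

$$F(h)=\sum F(h_j)\ge\lambda\sum\gamma^\circ(u_j)\ge\lambda\gamma^\circ(u).$$

For smooth $\gamma$, equality forces the $u_j$ to be parallel. The cone then has dimension at most $2<n+1$, so all $h_j$ vanish at a common demand point. Thus they are proportional, and $h$ describes a spanned hyperplane. Finally, by convexity of $F$, two parallel median hyperplanes would have infinitely many between them. q.e.d.

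In particular, $\mu_\gamma(M)\le\binom Mn$ for smooth $\gamma$.

Section 2 treats the Euclidean norm, and Section 3 treats norms whose unit sphere contains a piece of a paraboloid. In Section 4 we construct, for $n\ge 3$, instances in which every spanned hyperplane is halving. Section 5 uses them and a planar variant to prove our main result, $\mu_\gamma(M)=(n+1)(M-1)$ for typical $\gamma$ and $M\ge10n$. Constants in asymptotic notation may depend on $n$ and $\gamma$.

## 2 Counting for Euclidean distances in $R^n$

We shall make many of the hyperplanes $\sqrt{k_1}\,x_1+\dots+\sqrt{k_n}\,x_n=1$ tie, where the $k_j$ are integers with a fixed sum. To achieve this with equal weights we need a polygon around a parabola.

Let $q\ge5$ be an integer and $N:=2q-1$. Let $\alpha$ be the continuous function on $[\frac34,N+\frac14]$ which equals $(k+y)/\sqrt k$ on $[k-\frac14,k+\frac14]$ for $k=1,\dots,N$ and is affine on the gaps. It has $2N-1$ pieces, each over an interval of length $\frac12$. Denote their slopes, from left to right, by $\xi_1,\dots,\xi_{2N-1}$.

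**Lemma 2** *We have $1=\xi_1>\dots>\xi_{2N-1}>0$. Moreover $\alpha(y)\ge2\sqrt y$, with equality at the integers.*

*Proof:* The pieces around the integers are tangents of $2\sqrt y$. Consider the gap between $k$ and $k+1$, and put $a=\sqrt k$, $c=\sqrt{k+1}$. Its slope is $\xi=\frac4{a+c}-\frac1{2a}-\frac1{2c}$, and

$$\frac1a-\xi=\frac{(c-a)(3c-a)}{2ac(a+c)}>0,\qquad \xi-\frac1c=\frac{(c-a)(3a-c)}{2ac(a+c)}>0.$$

Put $s=1/\xi\in(a,c)$. The function $s\alpha(y)-y-s^2$ is constant on the gap. Its values at the two ends are

$$(s-a)\Big(a+\frac1{4a}-s\Big)\quad\text{and}\quad(c-s)\Big(s-c+\frac1{4c}\Big).$$

Since $c-a=\frac1{a+c}\le\frac1{4a}+\frac1{4c}$, one of these is non-negative. Hence $\alpha(y)\ge s+y/s\ge2\sqrt y$. q.e.d.

**Theorem 1** *For $M=n(4q-1)$, $q\ge5$, there are $M$ distinct points of weight $1$ in Euclidean $R^n$ with at least $(M/(96n^3))^{n-1}$ median hyperplanes.*

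*Proof:* Let $\bar\alpha\ge\sqrt q$ be the mean of the values of $\alpha$ at the two ends of its domain. The midpoint of this domain is $q$. For $y\in[1,N]$ we can therefore write

$$4(y-q)=\sum_l\tau_l,\qquad 4(\alpha(y)-\bar\alpha)=\sum_l\tau_l\xi_l,$$

where $\tau_l=1$ for the pieces left of $y$, $\tau_l=-1$ for those right of $y$, and $\tau_l\in[-1,1]$ for the piece containing $y$. Consequently, for all real $s,b$,

$$\sum_l|\xi_ls-b|\ \ge\ 4(\alpha(y)-\bar\alpha)s-4(y-q)b. \tag{1}$$

Since the slopes decrease, equality holds if $y=k$ is an integer, $s=\sqrt k$ and $b=1$.

Put $e=e_1+\dots+e_n$ and $L=12n\sqrt q$. As demand points we take all $\xi_le_j$ and the $2n$ points $\pm p_j$, where

$$p_j=\frac{2\bar\alpha}{n}\,e+L\Big(e_j-\frac en\Big).$$

The points $\pm p_j$ contribute to $F(h)$ the amount

$$2\sum_j\max\{|\langle p_j,u\rangle|,|b|\}\ \ge\ 4\bar\alpha\sum_ju_j, \tag{2}$$

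where $u_1,\dots,u_n$ now denote the coordinates of $u$. Normalize $h$ so that $|u|^2=nq$ and $\max u_j\ge\sqrt q$. We claim that $F(h)\ge8nq$.

*Case 1:* All $u_j$ lie in $[1,\sqrt N]$. Apply (1) with $s=u_j$ and $y=u_j^2$, sum over $j$, and add (2). The terms with $b$ cancel, and Lemma 2 gives

$$F(h)\ge4\sum_j\alpha(u_j^2)u_j\ge8|u|^2=8nq.$$

*Case 2:* Some $u_j$ lies outside $[1,\sqrt N]$. As $\min u_j\le\sqrt q\le\max u_j$, there are $i,j$ with

$$u_i-u_j\ge\min\{\sqrt q-1,\sqrt N-\sqrt q\}\ge\sqrt q/3.$$

Then $F(h)\ge2\langle p_i-p_j,u\rangle\ge2L\sqrt q/3=8nq$.

Now take $b=1$ and $u_j=\sqrt{k_j}$, with integers satisfying $\sum k_j=nq$ and $|k_j-q|\le q/(24n)$. All $u_j$, and their mean $\bar u$, are within $\sqrt q/(24n)$ of $\sqrt q$. Hence

$$\langle p_j,u\rangle=2\bar\alpha\bar u+L(u_j-\bar u)\ge\tfrac{47}{24}q-q\ge1.$$

So equality holds in (2) and throughout Case 1, and we have a median hyperplane. We may choose $k_1,\dots,k_{n-1}$ freely within $q/(24n^2)$ of $q$. This gives at least $(q/(24n^2))^{n-1}$ different hyperplanes, and $q\ge M/(4n)$. q.e.d.

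In the plane, regular polygons already give linear growth, so the theorem is of interest for $n\ge3$.

## 3 Counting for paraboloidal distances in $R^n$

**Definition 3** *A norm is paraboloidal if, in suitable linear coordinates,*

$$\gamma^\circ(a,1)=1+\langle c,a\rangle+|a|^2 \tag{3}$$

*for some $c\in R^{n-1}$ and all $a\in R^{n-1}$ near $0$.*

This holds whenever the unit sphere contains an open piece of an elliptic paraboloid: choose coordinates in which the piece reads $z_n=1-|z'-c|^2/4$ near $z'=c$.

Such norms exist arbitrarily close to the Euclidean one. Let $\zeta$ be a $C^\infty$ function of compact support which equals $1$ near $0$, and put

$$\gamma^\circ(a,1)=\sqrt{1+|a|^2}+\zeta(a/\theta)\Big(1+\tfrac12|a|^2-\sqrt{1+|a|^2}\Big).$$

The bracket vanishes to fourth order at $0$. So, as $\theta\to0$, the even homogeneous extension tends to $|u|$ in $C^3$ on the unit sphere. For small $\theta$, both $\gamma^\circ$ and $\gamma$ are therefore $C^\infty$ norms with positively curved unit spheres. Rescaling $a$ gives (3).

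**Theorem 2** *Every smooth paraboloidal norm satisfies $\mu_\gamma(M)=\Theta(M^n)$.*

The pattern of the construction, a zigzag crossed by many parallel lines, is that of [RWZ09]. The additional ingredient is Young's inequality, whose equality case makes the ties exact.

*Proof:* Only the lower bound is needed. Consider the functions $h(x)=x_n+\langle a,x'\rangle-b$, with parameter $v=(a,b)\in R^n$. Every affine function of $v$ in which $b$ has a non-zero coefficient is a multiple of $h(x)$ for some fixed point $x$. So we may specify an instance by writing $F$ as a positive combination of absolute values of such functions.

Let $\ell_1,\dots,\ell_{n-1}$ arise from $(b,a_2,\dots,a_{n-1})$ by an orthogonal transformation chosen so that each $\ell_j$ involves $b$. With $s=a_1-b$ and $t=a_1+b$ we have

$$|a|^2=st+\sum_j\ell_j^2 .$$

The forms $s,\ell_1,\dots,\ell_{n-1}$ are coordinates for $v$. Fix $r>0$ with $2(n+1)r^2\le\frac14$ such that (3) holds on the box $Q=\{v:|s|,|\ell_j|\le r\}$.

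For a large integer $q$ put $\eta=r/q$. Let $g$ be the piecewise linear interpolant of $y^2/2$ with nodes $i\eta$, $|i|\le q$. Let $\tilde g$ be that of $y^2$ with the nodes $\pm r$ and the *small nodes* $i\eta/(4nq)$, $|i|\le q$. In both cases we prolong the outermost pieces. Finally let

$$g^*(t)=\max_{|i|\le q}\big(i\eta t-(i\eta)^2/2\big).$$

For $|s|\le r$ we have $g(s)+g^*(t)\ge st$, because this holds at the nodes and both sides are affine in $s$ between them. Equality holds if $s$ is a node and $|t-s|\le\eta/2$. Hence

$$G(v):=g(s)+g^*(t)+\sum_j\tilde g(\ell_j)\ \ge\ |a|^2\quad\text{on }Q. \tag{4}$$

Suppose that $s$ is a node of $g$ and all $\ell_j$ are small nodes. Then $|t-s|=2|b|\le\eta/2$, so (4) is an equality.

Each of $g,g^*,\tilde g$ is even and convex and vanishes at $0$. Each has $O(q)$ kinks, all in $[-r,r]$, and slopes in $[-2r,2r]$. So each has the form $\sum\omega_i|y-y_i|$ minus a constant in $[0,2r^2]$, with $\omega_i>0$. Thus $G+\kappa$ is the contribution to $F$ of $O(q)$ demand points, for some $\kappa\in[0,\frac14]$.

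It remains to supply the affine function $\Lambda(v)=1-\kappa+\langle c,a\rangle$. Take a simplex $\Delta\subset Q$ with $0$ in its interior, with vertices $v_i$ and barycentric coordinates $\beta_i$ which all involve $b$. Note that $\sum|\beta_i(v)|\ge|v|/\max|v_i|$. After shrinking $\Delta$ by a factor independent of $q$, we have $\Lambda\ge\frac12$ on $\Delta$ and $\frac12\sum|\beta_i(v)|\ge\gamma^\circ(a,1)$ outside $Q$. Define the instance by

$$F=G+\kappa+\sum_{i=0}^n\Lambda(v_i)\,|\beta_i|.$$

The last sum comes from $n+1$ affinely independent points. It is at least $\Lambda$, with equality on $\Delta$.

Hence $F\ge\gamma^\circ(a,1)$ on $Q$ by (4), and outside $Q$ by the choice of $\Delta$. By continuity $f\ge1$ for all hyperplanes. The equality cases of (4) found above include $\Omega(q^n)$ points of $\Delta$, and each of them gives a hyperplane with $f=1$. q.e.d.

## 4 Halving hyperplanes and smooth norms

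We now fix the instance and adapt the norm to it.

**Definition 4** *A vector $\tau\in R^M$ is balanced if $\sum\tau_mw_m=0$. We put $z(\tau)=\sum\tau_mw_mx_m$. A certificate of an affine function $h$ is a balanced $\tau$ with $\tau_m=\operatorname{sign}h(x_m)$ if $h(x_m)\neq0$, and $|\tau_m|<1$ otherwise.*

**Lemma 3**

1. *If $\tau\in[-1,1]^M$ is balanced, then $|\langle u,z(\tau)\rangle|\le F(h)$ for all $h$.*
2. *Let $h_0$ describe a spanned halving hyperplane. Then $h_0$ has a certificate. For every such certificate $\tau$ we have $\langle u_0,z(\tau)\rangle=F(h_0)$, and the inequality in part 1 is strict unless $h$ is a multiple of $h_0$.*

*Proof:* For balanced $\tau$ we have $\langle u,z(\tau)\rangle=\sum\tau_mw_mh(x_m)$. This gives part 1 and the equation in part 2. Equality in part 1 forces $h(x_m)=0$ whenever $|\tau_m|<1$, which gives the strictness. Finally, halving means that the weights of the two open sides differ by less than the weight on the hyperplane, so a certificate exists. q.e.d.

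For an instance in general position and an $n$-set $S$ of indices, let $H_S$ be the hyperplane through the corresponding points. We describe it by an affine function $h_S$ with gradient $u_S$. The next construction combines the alternating moment curve, familiar from Gale's lemma [Mat03, Section 3.5], with rapidly decreasing scales as in [RWZ09].

**Lemma 4** *Let $M\ge n+1$ and $r=\min\{n,3\}$. There is an instance of $M$ points in general position with the following properties for every $S=\{s_1<\dots<s_n\}$.*

1. *For a suitable orientation of $h_S$ and all $k<s_r$ with $k\notin S$,*
$$\operatorname{sign}h_S(x_k)=(-1)^k\operatorname{sign}\prod_{i<r}(k-s_i).$$
2. *$H_S$ is halving, except possibly if $n=2$ and $S=\{1,j\}$ with $j$ odd.*

*Proof:*

*ad 1:* For small $\rho>0$ let

$$x_k=\big((-\rho)^k,\,(-\rho)^kk,\dots,(-\rho)^kk^{r-1},\ k,\dots,k^{n-r}\big),$$

where the last block is empty if $n=r$. The values of an affine function at these points can be written as

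$$h(x_k)=(-\rho)^kP(k)+(-\rho)^{s_r}Q(k),$$

with arbitrary polynomials satisfying $\deg P\le r-1$ and $\deg Q\le n-r$. Take $P$ monic of degree $r-1$. Vanishing on $S$ is then the square linear system

$$P(s_i)+(-\rho)^{s_r-s_i}Q(s_i)=0\quad(i<r),\qquad(-\rho)^{s_i-s_r}P(s_i)+Q(s_i)=0\quad(i\ge r).$$

At $\rho=0$ this system is non-singular and gives $P(k)=\prod_{i<r}(k-s_i)$. So for small $\rho$ the points indexed by $S$ are affinely independent and the signs are as stated. A small perturbation gives general position and keeps these signs.

*ad 2:* Put $t_k=2^{-k}$ for $0<k<M$, $t_0=t_M=0$, and $w_k=t_{k-1}+t_k$. For $\sigma\in\{\pm1\}^M$,

$$\sum_k\sigma_kw_k=\sum_{k=1}^{M-1}t_k(\sigma_k+\sigma_{k+1}).$$

If $\sigma$ has two equal consecutive entries, this sum has the sign of the first such pair.

Let $\sigma$ arise from the signs of $h_S$ by replacing all zeros by $\eta\in\{\pm1\}$. It suffices to show that there is an equal consecutive pair and that the first one is $(\eta,\eta)$. For then the open side of sign $-\eta$ carries less than half of the weight.

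*Case 1:* $s_1>1$. By part 1, $\sigma$ alternates before position $s_1$. If $\sigma_{s_1-1}=\eta$, we are done. Otherwise $\sigma_{s_1+1}=\eta$, since either $s_1+1\in S$, or part 1 gives $\sigma_{s_1+1}=-\sigma_{s_1-1}$.

*Case 2:* $s_1=1$. If $\sigma_2=\eta$, we are done. Otherwise $s_2\ge3$, and $\sigma$ alternates before position $s_2$. For $n\ge3$ the argument of Case 1 applies at $s_2$. For $n=2$ and even $s_2$ we have $\sigma_{s_2-1}=\sigma_1=\eta=\sigma_{s_2}$. q.e.d.

**Theorem 3** *For $n\ge3$ and every $M\ge n+1$ there is a smooth norm, depending on $M$, with $\mu_\gamma(M)=\binom Mn$.*

*Proof:* Take the instance of Lemma 4 and a certificate $\tau^S$ of each $h_S$. Let

$$K=\{z:|\langle u_S,z\rangle|\le F(h_S)\text{ for all }S\}.$$

By Lemma 3, the point $z(\tau^S)$ lies in $K$ and on exactly one of its defining hyperplanes. So $K$ contains a Euclidean ball touching this hyperplane at $z(\tau^S)$. Choose all these balls with the same small radius. The convex hull of the balls and their negatives is the unit ball of a smooth norm with $\gamma^\circ(u_S)=F(h_S)$ for all $S$. Thus $f=1$ at all spanned hyperplanes, and Lemma 1 applies. q.e.d.

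## 5 Counting median hyperplanes in typical normed spaces

With the Hausdorff metric on unit balls, the norms on $R^n$ form a Baire space, and $\gamma\mapsto\gamma^\circ$ is a homeomorphism. A property holds for *typical* norms if it holds outside a countable union of nowhere dense sets. Typical norms are smooth [Kle59]. We put

$$D:=(n+1)(M-1).$$

**Lemma 5** *Fix $M\ge n+1$. For a typical norm, no instance of $M$ points has more than $D$ median hyperplanes.*

*Proof:* Let $Y\subset(R^n)^{D+1}$ consist of all tuples $(u_0,\dots,u_D)$ of gradients of functions $h_j$ which, for some instance of $M$ points, describe spanned hyperplanes and satisfy $F(h_j)=1$.

Each instance yields finitely many tuples. They are unchanged if we replace $x_m$ by $w_1(x_m-x_1)$ and $w_m$ by $w_m/w_1$. So instances with $x_1=0$ and $w_1=1$ suffice, and these have $D$ parameters. Therefore $Y$ and its closure $\bar Y$ are semialgebraic of dimension at most $D$, see [BCR98, Section 2.8].

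Let $\mathcal A_k$ be the set of norms for which some tuple in $\bar Y$ satisfies

$$\gamma^\circ(u_j)=1\ \text{ for all } j,\qquad |u_i\pm u_j|\ge1/k\ \text{ for all } i\ne j.$$

By compactness $\mathcal A_k$ is closed. If an instance has $D+1$ median hyperplanes for a smooth norm, we scale its weights so that $\min f=1$. Lemma 1 then shows that the norm lies in some $\mathcal A_k$. It remains to prove that $\mathcal A_k$ has empty interior.

A convex body close enough to a strictly convex one has no boundary segment of length $1/k$. Strictly convex balls and polytopal balls are both dense. Hence every non-empty open set of norms contains a family with dual unit balls

$$P(t)=\{u:|\langle a_i,u\rangle|\le t_i,\ i=1,\dots,I\},$$

where $t$ ranges over an open box in $R^I$ and no $P(t)$ has a boundary segment of length $1/k$.

If the norm given by $t$ lies in $\mathcal A_k$, then $t_{i_j}=\pm\langle a_{i_j},u_j\rangle$ for some tuple in $\bar Y$ and *distinct* indices $i_0,\dots,i_D$. For each choice of indices and signs, this confines $D+1$ coordinates of $t$ to a linear image of $\bar Y$, which has measure zero. So almost every $t$ gives a norm outside $\mathcal A_k$. q.e.d.

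For the lower bound we need $D$ ties which survive a perturbation of the norm. Let $M\ge10n$, and take the points of Lemma 4 or their image under an invertible linear map.

**Definition 5** *The indices $1,\dots,n+1$ are outer, and the others are inner. An $n$-set $S$ is admissible if its set of outer indices is $\emptyset$, $\{1\}$, $\{n+1\}$ or of the form $\{l,l+1\}$. For $n=2$ we exclude the sets $\{1,j\}$ with $j$ odd.*

For admissible $S$ we can orient $h_S$ so that it lies in the cone

$$C=\{h:(-1)^kh(x_k)\ge0\text{ for all outer }k\}.$$

This follows from part 1 of Lemma 4, except for $n=2$ and $S=\{l,l+1\}$, where only one outer point is off the line and nothing has to be checked. We use this orientation from now on.

On the $(n+1)M$-dimensional space of variations $(\dot x,\dot w)$ of the instance, consider the linear forms

$$L_S(\tau)=\sum_m\tau_m\big(\dot w_m\,h_S(x_m)+w_m\langle u_S,\dot x_m\rangle\big).$$

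They will be the derivatives of the tie equations.

**Lemma 6** *Give these points any positive weights for which every admissible $h_S$ has a certificate $\tau^S$. After an arbitrarily small change of the certificates, there is a family $\mathcal T$ of $D$ admissible sets whose forms $L_S(\tau^S)$ are linearly independent.*

*Proof:* The certificates of $h_S$ form a relatively open subset of an affine space. Let $V_S$ be its linear span. It suffices to choose one vector $v^S\in V_S$ for each admissible $S$ so that the forms $L_S(v^S)$ have rank $D$. Indeed, some $D\times D$ minor is then a non-zero multilinear function of $D$ of the vectors $v^S$. It cannot vanish on a product of neighbourhoods of the $\tau^S$ among the certificates, because each such neighbourhood spans $V_S$.

For balanced $\tau$, the form $L_S(\tau)$ vanishes on the *trivial* variations

$$\dot x_m=y+\lambda x_m,\qquad\dot w_m=-\lambda w_m\qquad(y\in R^n,\ \lambda\in R),$$

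which form a space of dimension $n+1$. We choose the $v^S$ so that any variation annihilated by all the forms is trivial.

For $i,j\in S$ the vector $e_i/w_i-e_j/w_j$ lies in $V_S$. It gives the *pair form* $\langle u_S,\dot x_i-\dot x_j\rangle$.

There are at least $4n$ inner indices of each parity. Fix a set $R$ of $n$ even ones, two odd ones $a,a'$, and a set $E$ of $n-1$ further odd ones. Put $T=R\cup\{a,a'\}$.

*Step 1.* Let $\{i,j\}$ be one of the pairs

$$\{a,a'\},\qquad\{a,k\},\ \{a',k\}\quad(k\in R),\qquad\{l,l+1\}\quad(1\le l\le n).$$

For each of the $n-1$ sets $\{i,j\}\cup(E\setminus\{e\})$, $e\in E$, choose the pair form of $i,j$. By general position the normals of these hyperplanes span $(x_i-x_j)^\perp$. Hence

$$\dot x_i-\dot x_j=\lambda_{ij}(x_i-x_j)$$

for some number $\lambda_{ij}$. The triangles $x_ax_{a'}x_k$ are non-degenerate, so the factors $\lambda_{ij}$ of our pairs within $T$ all agree. Subtracting a trivial variation, we may assume that $\dot x_i=0$ for $i\in T$.

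*Step 2.* Let $k$ be $1$, $n+1$, or an inner index outside $T$. For each of the $n$ sets consisting of $k$ and $n-1$ elements of $R$, choose the pair form of $k$ and one of these elements. None of these sets occurred in Step 1, where every set contains $a$, $a'$ or two outer indices. The $n$ normals are independent, so $\dot x_k=0$. We say that $k$ is *attached to* $R$.

Now $\sum_{l=1}^n\lambda_{l,l+1}(x_{l+1}-x_l)=\dot x_{n+1}-\dot x_1=0$. The outer points are affinely independent, so these factors vanish. Thus $\dot x=0$.

*Step 3.* For all admissible sets not used so far, take $v^S=\tau^S$. For these sets we get $\Phi(h_S)=0$, where

$$\Phi(h):=\sum_m\dot w_m|h(x_m)|.$$

Let $P$ be a set of $n-1$ even inner indices outside $R$. The functions in $C$ which vanish at the points indexed by $P$ form a cone over a segment. The ends of this segment correspond to $P\cup\{1\}$ and $P\cup\{n+1\}$. Each inner $k\notin P$ gives its own interior point, corresponding to $P\cup\{k\}$. We call all these points, including the ends, *nodes*.

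The outer terms of $\Phi$ are linear on $C$. So $\Phi$ is affine between consecutive nodes, and at the node of an inner index $k$ its slope jumps by a non-zero multiple of $\dot w_k$.

*Case 1:* $n\ge3$. No set $P\cup\{k\}$ was used before: the sets of Step 1 avoid $P$, and those of Step 2 contain at least two elements of $R$. So $\Phi$ vanishes on the segment, and $\dot w_k=0$ for all inner $k\notin P$. A second such set, disjoint from $P$, covers the remaining inner indices.

*Case 2:* $n=2$. Let $P=\{j\}$. Only the two nodes $\{j,k\}$ with $k\in R$ were used before. Let $Z$ consist of $j$, the elements of $R$, and the inner indices of the nodes next to these two. Then $|Z|\le7$, and $\dot w_k=0$ for all inner $k\notin Z$.

The set $Z$ depends only on the points and on $j$ and $R$, so we may amend Step 2 as follows. Choose an even inner index $j'\notin Z$, and attach it, instead of to $R$, to two inner indices outside $Z\cup T\cup\{j'\}$. The conclusions reached so far are unaffected. On the segment of $\{j'\}$, the function $\Phi$ can bend only at the nodes of $Z$, and it vanishes at these nodes and at both ends. So it vanishes identically, and $\dot w_k=0$ on $Z$ as well.

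*Step 4.* On $C$ we now have $\Phi(h)=\sum_{k\le n+1}(-1)^k\dot w_kh(x_k)$. Take $n+1$ inner indices outside $T\cup E$, and different from $j'$ if $n=2$. Their $n$-subsets were not used in Steps 1 and 2, and the corresponding $h_S$ form a basis of the affine functions. So this linear form in $h$ is zero. Affine independence of the outer points gives $\dot w=0$. q.e.d.

**Lemma 7** *For $M\ge10n$, the norms with $\mu_\gamma(M)\ge D$ contain an open dense set.*

*Proof:* Let $\gamma$ be a norm whose unit ball $B$ is a polytope, and let $\delta>0$. It suffices to find a norm $\gamma_1$ within distance $\delta$ of $\gamma$ such that all norms near $\gamma_1$ have the property.

*The instance.* Start with the points of Lemma 4, and denote the weights of that lemma by $w^0_m$. Choose numbers $W_m$, positive for outer and zero for inner $m$, with $\sum(-1)^mW_m=0$. Put

$$K_0=\Big\{\sum\tau_mW_mx_m:\ |\tau_m|\le1,\ \sum\tau_mW_m=0\Big\},\qquad p_0=\sum(-1)^mW_mx_m\in K_0.$$

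As the outer points are affinely independent, $p_0\neq0$ and $K_0$ is a symmetric convex neighbourhood of $0$.

Let $p$ be a vertex of $B$, exposed by a functional with kernel $X$. Then $B$ lies in the convex hull of $\pm p$ and a large ball of $X$. Apply to all demand points a linear map which takes $p_0$ to $p$ and maps $p_0^\perp$ onto $X$, stretching it by a large factor. After this we have $p_0=p$ and $B\subset K_0$.

Now use the weights $w_m=W_m+\varepsilon w^0_m$ with $\varepsilon>0$. From $B\subset K_0$ we get

$$\gamma^\circ(u)\le\sum W_m|h(x_m)|<F(h)\qquad\text{for all }h\ne0. \tag{5}$$

For admissible $S$, Lemmas 3 and 4 give a certificate $\tau^0$ of $h_S$ with respect to the weights $w^0$. Since $h_S\in C$, the vector with entries

$$\tau^S_m=\frac{(-1)^mW_m+\varepsilon w^0_m\tau^0_m}{w_m}$$

is a certificate with respect to the weights $w$, and $z(\tau^S)=p+O(\varepsilon)$. Fix $\varepsilon$ small and apply Lemma 6. We obtain $\mathcal T$ and certificates with independent forms $L_S(\tau^S)$, such that all points $z_S:=z(\tau^S)$ are within $\delta$ of $p$.

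*The norm.* Let $\gamma_1$ have the unit ball

$$\operatorname{conv}\big(B\cup\{\pm z_S:S\in\mathcal T\}\big).$$

By (5) and Lemma 3, for this norm $f(H_S)=1$ if $S\in\mathcal T$, and $f>1$ at every other spanned hyperplane. For the same reason, $z_S$ is the only vertex of the new ball at which $\langle u_S,\cdot\rangle$ is largest. So $\gamma_1^\circ(u)=\langle u,z_S\rangle$ for $u$ near $u_S$.

*Stability.* Let the instance vary, with $h_S$ following it smoothly, and put

$$G=\big(F(h_S)-\gamma_1^\circ(u_S)\big)_{S\in\mathcal T}\in R^D.$$

Near our instance the components of $G$ are

$$\sum_m\tau^S_mw_mh_S(x_m)-\langle u_S,z_S\rangle,$$

with $\tau^S$ and $z_S$ held fixed. At our instance, the variation $\dot h_S$ contributes $\sum\tau_m^Sw_m\dot h_S(x_m)-\langle\dot u_S,z_S\rangle$ to the derivative, and this is zero because $\tau^S$ is balanced. What remains is $L_S(\tau^S)$. Thus $G$ vanishes at our instance and has a surjective derivative there.

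By the implicit function theorem there is a continuous family of instances $I(t)$, for $t\in R^D$ with $|t|\le\eta$, such that $I(0)$ is our instance and $G(I(t))=t$. For small $\eta$ all of them are in general position, and at their spanned hyperplanes outside $\mathcal T$ the value of $f$ exceeds a constant greater than $1$.

Let $\gamma_2$ be close enough to $\gamma_1$, and define $G_2$ like $G$ but with $\gamma_2$. The last property persists for $\gamma_2$, and $t\mapsto t-G_2(I(t))$ maps the ball $|t|\le\eta$ continuously into itself. Brouwer's fixed point theorem gives a $t$ with $G_2(I(t))=0$. For the instance $I(t)$ and the norm $\gamma_2$, the $D$ hyperplanes indexed by $\mathcal T$ have $f=1$, and all other spanned hyperplanes have $f>1$. By Lemma 1 the former are median hyperplanes. q.e.d.

**Theorem 4** *For a typical norm $\gamma$ on $R^n$, $n\ge2$, the following statements hold:*

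1. *Every instance of $M$ points has at most $(n+1)(M-1)$ median hyperplanes.*
2. *$\mu_\gamma(M)=(n+1)(M-1)$ for all $M\ge10n$.*

*Proof:* Intersect, over all $M$, the sets of norms provided by Lemmas 5 and 7. q.e.d.

## 6 Concluding remarks

For a typical norm and $M\ge10n$, the largest number of median hyperplanes equals the number of parameters of an instance, once translations and one scaling are discounted. The upper bound needs no general position assumption: collinearities and symmetries among the demand points cannot beat it. Theorems 1 and 2 show that they can for special norms, including the Euclidean norm when $n\ge3$.

Lemma 4 also gives an exact answer, for $n\ge3$, to the question in [MS] on weighted halving hyperplanes. All $\binom Mn$ spanned hyperplanes can be halving.

We have not determined the Euclidean order of growth. It lies between $M^{n-1}$ and $M^n$, and we do not know whether a weighted set in the Euclidean plane can have superlinearly many median lines. By Section 3, a proof of $o(M^n)$ would have to use some property of the Euclidean norm which is destroyed by arbitrarily small $C^3$ perturbations of its dual.

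## References

[ABS25] N. Alon, M. Bucić, and L. Sauermann. Unit and distinct distances in typical norms. *Geom. Funct. Anal.*, 35:1–42, 2025.

[AW98] A. Andrzejak and E. Welzl. Halving point sets. *Documenta Mathematica*, Extra Volume ICM III:471–478, 1998.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BEG+95] M. Bern, D. Eppstein, L. Guibas, J. Hershberger, S. Suri, and J. Wolter. The centroid of points with approximate weights. *Lecture Notes in Computer Science*, 979:460–472, 1995.

[Dey98] T.K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.*, 19:373–382, 1998.

[Gru88] P.M. Gruber. Minimal ellipsoids and their duals. *Rend. Circ. Mat. Palermo (2)*, 37:35–64, 1988.

[Kle59] V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Math. Ann.*, 139:51–63, 1959.

[KM93] N.M. Korneenko and H. Martini. Hyperplane approximation and related topics. In J. Pach, editor, *New Trends in Discrete and Computational Geometry*, pages 135–162. Springer, 1993.

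[Mat03] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[Mat11] J. Matoušek. The number of unit distances is almost linear for most norms. *Adv. Math.*, 226:2618–2628, 2011.

[MS] H. Martini and A. Schöbel. Median hyperplanes in normed spaces. Preprint, Universität Kaiserslautern.

[MS99] H. Martini and A. Schöbel. A characterization of smooth norms. *Geom. Dedicata*, 77:173–183, 1999.

[Ope26] OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.

[RWZ09] T. Rörig, N. Witte, and G.M. Ziegler. Zonotopes with large 2D-cuts. *Discrete Comput. Geom.*, 42:527–541, 2009.

[Tót01] G. Tóth. Point sets with many $k$-sets. *Discrete Comput. Geom.*, 26:187–194, 2001.
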